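# Signal recovery from $b$-bit-quantized linear measurements with limited storage: exact minimax risk and the optimality of linear recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse unit vector in $\mathbb R^n$ is to be recovered from $m$ Gaussian measurements of $b$ bits each. For linear recovery and a fixed total number of bits, Slawski and Li found that Lloyd-Max quantization with $b=1$ is the best choice, and they asked when other recovery methods behave differently. We answer this in terms of the *storage* of a method: the number of bits needed to evaluate it in one pass over the measurements, taken in any order.

For storage $n^\kappa$ with $k<\kappa<k+1$, the minimax squared error is asymptotic to $2s\log(n/s)/(mI_k)$ for sparse signals and to $n/(mI_k)$ for dense ones. Here $I_k$ is the information in the bin-wise moments of order at most $k$. The formula holds at every positive noise level, until the storage reaches the size $mn$ of the measurement matrix. Since $I_1$ is the efficiency of linear recovery, no method with storage polynomially below $\min\{n^2,mn\}$ improves on it even by a constant factor, and one bit is optimal for this whole class. Beyond storage $n^2$, two bits beat one at low noise. Without noise, the formula holds for dense signals once $m$ is polynomially larger than the square of the storage. The error rate $m^{-1/2}$ is then optimal.

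## 1 Introduction

Compressed sensing recovers a structured signal in $\mathbb R^n$ from $m$ random linear measurements. In a digital system each measurement is reduced to $b$ bits, and a budget of $B=mb$ bits forces a choice between many coarse measurements and few fine ones.

Slawski and Li [24] resolved this choice for the linear estimator of Plan and Vershynin [21], which depends on the measurement matrix $A$ and the observations $y$ only through $A^\top y$. For the direction of the signal, one bit per measurement is best at every noise level. They pointed out that the linear estimator needs very little storage, but that at low noise it is inferior to methods that revisit the measurements. Without noise its error decays as $m^{-1/2}$, whereas $m^{-1}$ is possible. They closed by asking under what circumstances their conclusion changes for other algorithms.

This paper shows that the loss of accuracy is forced by the saving in storage, and determines how much accuracy any given amount of storage can buy.

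**Outline and summary of contributions.** Storage is defined in §2. In §3 we find the minimax risk under a storage constraint, including its constant (Theorem 1). The risk is a step function of the storage. The steps occur at $n,n^2,n^3,\dots$ and finally at $mn$, and between two steps extra storage brings no gain.

Linear recovery followed by soft thresholding is optimal on the first step. When $m\le n$, as in compressed sensing, this step extends to the size of $A$. The conclusions of [24] on bit depth and quantizer design hold throughout the first step and fail on the second (Corollary 1). The noiseless case needs a different argument and is treated in §4 (Theorem 2). Open cases are listed in §5. All proofs are in the appendix.

**Related work.** The trade-off between $m$ and $b$ was studied by Laska and Baraniuk [15]. With unrestricted access to the data, the noiseless rate $m^{-1}$ is attained up to logarithms by consistent reconstruction [13] and by projected gradient descent [3]. See [17] for noisy binary observations. The sharp minimax constant for unquantized sparse regression is found in [10]. These results do not constrain storage.

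Summarizing data by sums of features is the basis of compressive learning [9], and polynomial summaries for generalized linear models were proposed in [12]. The quantity $I_k$ is an instance of the classical efficiency of moment estimators [11]. Our upper bound follows these ideas. The main contribution is the converse, which covers summaries of every kind.

Memory lower bounds for statistical problems include [5, 19, 23, 25]. They allow algorithms that depend on the order of the data, and they concern rates. Dagan, Kur and Shamir [4] show that finding a linear separator of a given data stream takes quadratic memory. The bounds in [6, 16] concern approximation of a loss function on worst-case data, and [16] uses spherical harmonics, as we do in §4. A staircase indexed by polynomial degree also occurs for random feature models [7].

We borrow two tools: the splitting of a distribution along a minorant [20], and bounds on the information in a short message of the kind used in [1].

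**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_q$ the $L^q$-norm. The standard Gaussian density is $\phi$, and $\gamma=N(0,\mathrm{Id}_n)$. Constants $C,c>0$ do not depend on $n$ or on the estimator. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

## 2 Signal recovery with limited storage

*Measurement model.* The signal $x$ lies in $\mathcal K_s=\{x\in\mathbb S^{n-1}:\|x\|_0\le s\}$. The data are $\omega=(\omega_i)_{i\in[m]}$ with $\omega_i=(a_i,y_i)$ and
$$y_i=Q(\langle a_i,x\rangle+\sigma\varepsilon_i),\qquad a_i\sim\gamma,\quad \varepsilon_i\sim N(0,1),$$
where all $a_i$ and $\varepsilon_i$ are independent. The quantizer $Q$ reports which of $2^b$ intervals of positive length (the bins) contains its argument. Its output may also pass through a memoryless channel with finite alphabet. This covers both kinds of bin flips considered in [24]. The quantizer, the channel and $\sigma\ge0$ are known and do not vary with $n$.

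Let $\mathcal Y$ be the set of labels that occur with positive probability. Put $g_i=\langle a_i,x\rangle$ and
$$w_y(g)=\mathbf P(y_i=y\mid g_i=g),\qquad y\in\mathcal Y .$$
A generic copy of $(a_i,g_i,y_i)$ is denoted by $(a,g,Y)$.

*Storage.* For $T\subseteq[m]$ write $\omega_T=(\omega_i)_{i\in T}$.

**Definition 1.** An estimator $\hat x$ has *storage at most $M$* if for every $T\subseteq[m]$ there are measurable maps $S_T$ and $G_T$, with $S_T$ taking at most $2^M$ values, such that
$$\|\hat x(\omega)-G_T(S_T(\omega_T),\omega_{T^c})\|\le (mn)^{-2}\quad\text{for all }\omega. \tag{1}$$

Suppose an algorithm reads each triple $(i,a_i,y_i)$ once, retains $M$ bits between triples, and returns $\hat x$ to accuracy $(mn)^{-2}$ whatever the order of arrival. Then (1) holds, as one sees by feeding it the rows in $T$ first.

In particular, (1) holds for every function of a sum $\sum_iF_i(a_i,y_i)$ in a commutative semigroup with $2^M$ elements. The features $F_i$ and the decoder may be arbitrary. After rounding the entries of $A$, linear recovery has storage $O(n\log n)$, least squares has storage $O(n^2\log n)$, and the entire data set takes $O(mn\log n)$ bits.

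We study the minimax risk
$$\mathcal R(m,M)=\inf_{\hat x\text{ of storage}\le M}\ \sup_{x\in\mathcal K_s}\mathbf E\|\hat x-x\|^2 .$$

*Scope.* Independence of the order is what allows summaries from different sensors to be combined, and it is essential to our results. They do not restrict recursions whose output depends on the order, algorithms with several passes, or decoders that can regenerate $A$.

## 3 Analysis

### 3.1 Preparations

The results involve two quantities and one condition.

**(Q1)** Let $\mathcal P_k$ be the space of families $p=(p_y)_{y\in\mathcal Y}$ of polynomials of degree less than $k$. Define
$$\lambda(p)=\mathbf E[g\,p_Y(g)-p_Y'(g)],\qquad I_k=\max_{0\ne p\in\mathcal P_k}\frac{\lambda(p)^2}{\mathbf E\,p_Y(g)^2}. \tag{2}$$
Let $p^*\in\mathcal P_k$ be determined by $\lambda(p)=\mathbf E[p_Y(g)p^*_Y(g)]$ for all $p\in\mathcal P_k$. Then $I_k=\lambda(p^*)=\mathbf E\,p_Y^*(g)^2$.

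For $k=1$ the family $p$ is a codebook, and the ratio in (2) is the quantity $\lambda^2/\Psi^2$ of [24]. Thus $I_1=\mathbf E[\mathbf E[g|Y]^2]$ is the efficiency of linear recovery with the best codebook. We assume $I_1>0$, which is automatic without bin flips.

Integration by parts gives $\lambda(p)=\sum_y\int p_y\phi\,dw_y$. For $\sigma>0$, it follows that $p^*$ is the projection onto $\mathcal P_k$ of the score $\ell(g,y)=w_y'(g)/w_y(g)$. Hence $I_k$ increases to the Fisher information $I_\infty=\mathbf E\ell^2$.

Moreover $I_k<I_\infty$ for every $k$. Otherwise each $w_y$ would be the exponential of a polynomial, and so would be constant or vanish at $+\infty$. As $\sum_yw_y=1$, all of them would be constant, contradicting $I_1>0$.

**(Q2)** The effective dimension is $d=n$ if $s=n$, and $d=2s\log(n/s)$ otherwise.

**(C)** As $n\to\infty$, we have $m=n^{\alpha+o(1)}$ and $M=n^{\kappa+o(1)}$, where $k<\kappa<k+1$ for an integer $k\ge1$. Either $s=n$ and $\beta=1$, or $s=n^{\beta+o(1)}$ with $0<\beta<1$. In both cases $\alpha>\beta$.

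### 3.2 Main result

**Theorem 1.** *Let $\sigma>0$. Under* **(C)**, *if $\kappa<\alpha+1$, then*
$$\mathcal R(m,M)=(1+o(1))\,\frac{d}{m\,I_k}. \tag{3}$$

The condition $\kappa<\alpha+1$ says that the storage is polynomially smaller than $A$. It is sharp. For $\kappa>\alpha+1$ the rounded data can be kept, and the estimator of §3.3 can be used with any value of $k$.

The theorem has two notable special cases. If $m\le n$, the only possible value is $k=1$. Improving the constant of linear recovery then requires storage $(mn)^{1-o(1)}$. For any polynomial sample size, attaining the Fisher bound $d/(mI_\infty)$ also requires storage $(mn)^{1-o(1)}$, because $I_k<I_\infty$. This applies, for instance, to every efficient estimator in probit regression.

The idea of the lower bound is as follows. We set aside some measurements that carry the same label, thinned so that their distribution does not depend on the positions of $k$ nonzero entries of $x$. They affect the estimator through a message of $M$ bits, composed without knowledge of these positions. To exploit the part of the score outside $\mathcal P_k$, the message would have to describe a random tensor of order $k+1$. That takes about $\min\{n^{k+1},mn\}$ bits.

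### 3.3 An optimal estimator

Let $\mathrm{soft}_t$ denote coordinate-wise soft thresholding at level $t$. Put $m_1=\lfloor m/\log n\rfloor$ and $m_2=m-m_1$. Start from the linear statistic
$$\eta=\frac1{m_1I_1}\sum_{i\le m_1}\mathbf E[g\mid Y=y_i]\,a_i .$$
Let $\tilde x$ be $\mathrm{soft}_{\log n/\sqrt{m_1}}(\eta)$ scaled to unit length, or $e_1$ if that vector is zero. Then take the correction step
$$\check x=\tilde x+\frac1{m_2I_k}\sum_{i>m_1}p^*_{y_i}(\langle a_i,\tilde x\rangle)\big(a_i-\langle a_i,\tilde x\rangle\tilde x\big). \tag{4}$$
Put $\bar\tau=(1+1/\log n)/\sqrt{m_2I_k}$. The estimator $\hat x_k$ is the projection of $\mathrm{soft}_{\bar\tau\sqrt{2\log(n/s)}}(\check x)$ onto the unit ball.

No second pass is needed, since (4) can be evaluated from the sums $\sum_{i>m_1}\mathbf 1\{y_i=y\}a_i^{\otimes l}$ with $l\le k$. Before forming all sums, we clip the entries of $A$ to $[-n,n]$ and round them to multiples of $n^{-C}$ for a large $C$.

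**Proposition 1.** *Let $\sigma\ge0$. Under* **(C)**, *the estimator $\hat x_k$ has storage $O(n^k\log n)$, runs in polynomial time, and has risk at most $(1+o(1))\,d/(mI_k)$ uniformly over $\mathcal K_s$.*

### 3.4 Implications for the trade-off between $m$ and $b$

With $m=\lfloor B/b\rfloor$, formula (3) reads $\mathcal R=(1+o(1))(b/I_k)\,d/B$. Quantizers are therefore to be compared through $b/I_k$.

**Corollary 1.** *Suppose there are no bin flips.*

*(a) For every $b$ and $\sigma$, the Lloyd-Max quantizer minimizes $b/I_1$. The minimum over all bit depths is $\frac\pi2(1+\sigma^2)$, attained only at $b=1$.*

*(b) We have $I_2=\mathbf E[1/\operatorname{Var}(g|Y)]-1$. For $\sigma\le0.65$, the two-bit Lloyd-Max quantizer has a smaller value of $b/I_2$ than the sign quantizer.*

| storage exponent | $b=1$ | $b=2$ |
|---|---|---|
| $1<\kappa<2$ | **1.57** | 2.27 |
| $2<\kappa<3$ | 0.57 | **0.21** |

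*Table 1: The constant $b/I_k$ for Lloyd-Max quantizers at $\sigma=0$.*

Lloyd-Max quantization itself ceases to be optimal at $k=2$. It minimizes the mean of $\operatorname{Var}(g|Y)$, while $I_2$ rewards a large mean of the reciprocal. For $\sigma=0$ and thresholds $0,\pm t$, part (b) gives $I_2\ge c/t$ as $t\to0$.

## 4 The noiseless case

For $\sigma=0$ the Fisher information is infinite, which is why the rate $m^{-1}$ becomes possible. Each $I_k$ is still finite.

**Theorem 2.** *Let $\sigma=0$. Assume* **(C)** *and $\alpha>2\kappa$. If $s=n$, then (3) holds. If $\beta<1$, then $cs/m\le\mathcal R(m,M)\le Cs\log(n)/m$.*

So for a fixed quantizer and storage bounded by any fixed power of $n$, the optimal error decays as $m^{-1/2}$ at all sufficiently large polynomial sample sizes.

Some lower bound on $m$ is needed. For signs and $s=n$, one can keep $n^{\kappa-1-o(1)}$ rows and apply consistent reconstruction [13]. This gives squared error $n^{4-2\kappa+o(1)}$, which beats $n/m$ when $\kappa-1<\alpha<2\kappa-3$.

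## 5 Conclusion

Under a storage constraint, nothing is gained by keeping anything other than the bin-wise moments of the highest order that fits. Linear recovery is the first member of this hierarchy, and its error constant and optimal bit depth are those of the entire class of estimators with subquadratic storage that do not keep the data.

We have not determined the transitions at integer $\kappa$ and at $\kappa=\alpha+1$. In the noiseless case, the range $\alpha\le2\kappa$ and the exact risk for sparse signals also remain open.

# Appendix: Proofs and Derivations

## A Splitting lemma

Let $\omega^{i\to y}$ be the data with the $i$-th label overwritten by $y$. For any functions $F$ and $f$,
$$\mathbf E[F(\omega)\mathbf 1\{y_i=y\}f(a_i)]=\mathbf E[F(\omega^{i\to y})w_y(g_i)f(a_i)]. \tag{5}$$

Fix $x$, a label $y$, a number $c\in(0,1)$ and a set $\mathcal Z\subseteq\mathbb R^n$ of positive measure. Define a law $\mathbf P^\circ$ of $(\omega,T)$ by the following rule, applied independently for each $i$.

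- Draw $a_i\sim\gamma$. If $a_i\in\mathcal Z$, put $i$ into $T$ with probability $c$.
- If $i\in T$, set $y_i=y$.
- If $i\notin T$, $a_i\in\mathcal Z$ and $w_y(g_i)\ge c$, draw $y_i$ from $(w_\cdot(g_i)-c\mathbf 1_{\{y\}})/(1-c)$.
- In all other cases draw $y_i$ from $w_\cdot(g_i)$.

**Lemma A.1.** *Under $\mathbf P^\circ$ and given $T$, the rows $(a_i)_{i\in T}$ are i.i.d. with law $\gamma(\cdot|\mathcal Z)$ and independent of $\omega_{T^c}$. The law of $(T,\omega_T)$ depends only on $(\mathcal Z,c,y)$.*

*Let $\vartheta=\gamma\{a\in\mathcal Z:w_y(\langle a,x\rangle)<c\}$. If $F$ and $f$ take values in the same Euclidean space and $f$ vanishes outside $\mathcal Z$, then*
$$\Big|\sum_i\mathbf E\langle F(\omega^{i\to y}),f(a_i)\rangle-\frac1c\mathbf E^\circ\Big\langle F(\omega),\sum_{i\in T}f(a_i)\Big\rangle\Big|\le2m^2\vartheta\,\sup\|F\|\int\|f\|\,d\gamma .$$

*Proof.* The first two claims are immediate from the construction. We also have
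$$\mathbf E^\circ[\mathbf 1\{i\in T\}\langle F(\omega),f(a_i)\rangle]=c\,\mathbf E^\circ\langle F(\omega^{i\to y}),f(a_i)\rangle .$$
The laws of each $\omega_{i'}$ under $\mathbf P$ and $\mathbf P^\circ$ differ by at most $\vartheta$ in total variation. Replace them for all $i'\ne i$, and sum over $i$. ∎

## B Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, fix $I>I_k$ and an estimator $\hat x$ of storage at most $M$.

Put $D=\lceil\log^2n\rceil$ and $N=\lfloor n/D^2\rfloor$. Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_D\subset[n]$ of size $N$, and let $\mathcal J$ be the set of the remaining $(1-o(1))n$ coordinates. Draw $J_l\in\mathcal B_l$ and $j\in\mathcal J$ uniformly and independently. We use the signals
$$x(\xi,v)=\sqrt{1-\|v\|^2}\,\xi+v,\qquad \xi=D^{-1/2}\sum_{l=1}^De_{J_l},$$
where $v$ is supported on $\mathcal J$ and $\|v\|\le1/\log n$.

**Lemma B.1.** *With probability $1-o(1)$, the pair $(\xi,j)$ has the following property. For every such $v$ and every $m$-Lipschitz function $\psi:\mathbb R^n\to[0,1]$ with $P:=\mathbf E_{x(\xi,v)}\psi(\hat x)\ge1/n$,*
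$$\Big|\frac{\partial P}{\partial v_j}\Big|\le\sqrt{mI\operatorname{Var}\psi(\hat x)}+o(\sqrt m), \tag{6}$$
$$\Big|\frac{\partial P}{\partial v_j}\Big|\le P\sqrt{2mI\log(e/P)}. \tag{7}$$

*Proof.* The vector $\dot x=\partial x/\partial v_j$ is orthogonal to $x$ and satisfies $\|\dot x-e_j\|=o(1)$. We have
$$\frac{\partial P}{\partial v_j}=\mathbf E\Big[\psi(\hat x)\sum_i\ell(g_i,y_i)\langle a_i,\dot x\rangle\Big]. \tag{8}$$
Since $\sigma>0$, each $w_y$ is smooth and positive. Also $\ell(g,Y)=\mathbf E[\varepsilon|g,Y]/\sigma$ is sub-Gaussian.

*Step 1. Approximating the score.* Let $\partial^*\chi=g\chi-\chi'$, so that $\phi\,(\partial^*)^k\chi=(-1)^k(\phi\chi)^{(k)}$. Consider the functions
$$\ell_1(g,y)=\frac{(\partial^*)^k\chi_y(g)}{w_y(g)},\qquad\chi_y\in C_c^\infty(\mathbb R).$$
A square integrable function of $(g,Y)$ is orthogonal to all of them exactly when its $k$-th distributional derivative in $g$ vanishes for each label. They are therefore dense in $\mathcal P_k^\perp$, which contains $\ell-p^*$.

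Fix $(\chi_y)$ and $I'$ with $\mathbf E(\ell-\ell_1)^2<I'<I$. Let $[-L,L]$ contain the supports of the $\chi_y$, and set
$$c=\tfrac12\min\{w_y(g):y\in\mathcal Y,\ |g|\le L+k+1\}.$$

*Step 2. Expressing $\ell_1$ through the support of $\xi$.* For a generic row $a$, with coordinates $a(1),\dots,a(n)$, let $\zeta_l=D^{-1/2}a(J_l)$ and $g_0=\sum_l\zeta_l$. For $U\subset[D]$ with $|U|=k$, put
$$z_U=\sum_{l\notin U}\zeta_l,\qquad f_{y,U}(a)=\chi_y(z_U)\prod_{l\in U}a(J_l),\qquad \Gamma_y=k!\,D^{-k/2}\sum_{|U|=k}f_{y,U}.$$
We claim that
$$\|\Gamma_y(a)-(\partial^*)^k\chi_y(g)\|_4\to0. \tag{9}$$

First replace $\chi_y(z)$ by $e^{\mathrm itz}$. Then $\Gamma_y$ equals $k!\,e^{\mathrm itg_0}$ times the $k$-th elementary symmetric polynomial of the numbers $\zeta_le^{-\mathrm it\zeta_l}$. The power sums of these numbers, of orders $1,2,3,\dots$, equal $g_0-\mathrm it,\ 1,\ 0,\dots$, up to errors $O((1+t^2)D^{-1/2})$ in every $L^q$. By Newton's identities, $\Gamma_y$ is within $C(1+|t|)^{2k}D^{-1/2}$ in $L^4$ of
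$$e^{\mathrm itg_0}\mathrm{He}_k(g_0-\mathrm it)=\big((\partial^*)^ke^{\mathrm it\,\cdot}\big)(g_0),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. Integrate against the Fourier transform of $\chi_y$. Since $\|g-g_0\|_4\to0$, this proves (9).

*Step 3. The main term.* Let $\mathcal G=\{\max_l|\zeta_l|\le1,\ |g-g_0|\le1\}$. Its complement has negligible probability. Define
$$X=\ell(g,Y)\langle a,\dot x\rangle-\mathbf 1_{\mathcal G}\frac{\Gamma_Y(a)}{w_Y(g)}\,a(j).$$
Both $\ell_1$ and $\mathbf 1_{\mathcal G}\Gamma_Y$ vanish unless $|g|\le L+k+1$, where $w_Y(g)\ge c$. The variable $X$ has three properties.

- It has sub-exponential norm at most $CD^k$.
- Its mean is negligible, because $\langle a,\dot x\rangle$ is independent of $(g,Y)$ and $a(j)$ is independent of each $\Gamma_y(a)$.
- By (9), $\mathbf EX^2=\mathbf E(\ell-\ell_1)^2+o(1)$.

Let $X_i$ be the copy of $X$ formed from $\omega_i$. By Cauchy-Schwarz,
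$$\Big|\mathbf E\Big[\psi(\hat x)\sum_iX_i\Big]\Big|\le\sqrt{mI'\operatorname{Var}\psi(\hat x)}+o(1). \tag{10}$$
For $|t|\le n^{-\alpha/4}$ and large $n$, Taylor expansion gives $m\log\mathbf Ee^{tX}\le1+mI't^2/2$. Jensen's inequality under the probability measure $\psi(\hat x)\,d\mathbf P/P$ then yields
$$\frac tP\,\mathbf E\Big[\psi(\hat x)\sum_iX_i\Big]\le\log\frac eP+\frac{mI't^2}2 .$$
Taking $t=\pm\sqrt{2\log(e/P)/(mI')}$, we obtain
$$\Big|\mathbf E\Big[\psi(\hat x)\sum_iX_i\Big]\Big|\le P\sqrt{2mI'\log(e/P)}. \tag{11}$$

By (5), the rest of (8) equals $k!D^{-k/2}\sum_{y,U}E_{y,U}$ up to a negligible error, where
$$E_{y,U}=\sum_i\mathbf E\big[\psi(\hat x(\omega^{i\to y}))\,f_{y,U}(a_i)\,a_{ij}\big].$$
There are $O(D^k)$ terms. It suffices to bound each by $CP\sqrt m\,n^{-\nu/8}$, where
$$\nu=\tfrac14\min\{k+1-\kappa,\ \alpha+1-\kappa,\ \alpha\}.$$

*Step 4. Passing to messages.* Fix $(y,U)$ and apply Lemma A.1 with $\mathcal Z=\{|z_U|\le L\}$. Here $\vartheta\le\gamma(\mathcal G^c)$ is negligible. Divide $[m]$ into $R=\lceil n^\nu\rceil$ batches of nearly equal size, and let $T_r$ be the part of $T$ in batch $r$. Put
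$$W_r=\sum_{i\in T_r}f_{y,U}(a_i)a_{ij},\qquad S_r=S_{T_r}(\omega_{T_r}),\qquad Z_r=\mathbf E^\circ[W_r\mid T_r,S_r].$$
By (1), $\psi(\hat x)$ is within $1/(mn^2)$ of a function of $(T_r,S_r,\omega_{T_r^c})$. Given $T_r$, the data $\omega_{T_r}$ and $\omega_{T_r^c}$ are independent. Hence $W_r$ may be replaced by $Z_r$ for each $r$:
$$E_{y,U}=\frac1c\,\mathbf E^\circ\Big[\psi(\hat x)\sum_rZ_r\Big]+O(n^{-2}). \tag{12}$$
The $Z_r$ are independent and centered. Their total variance $V=\sum_r\mathbf E^\circ Z_r^2$ depends on neither $v$ nor $\psi$.

*Step 5. The variance is small for most $(\xi,j)$.* Hold $(J_l)_{l\notin U}$ fixed. This determines $\mathcal Z$, so the law of $(T_r,\omega_{T_r},S_r)$ does not depend on $(J_l)_{l\in U}$ or $j$.

As these indices vary, the values of $W_r$ form the matrix $K_r^\top A_r$. Here $A_r=(a_{ij})_{i\in T_r,j\in\mathcal J}$, and $K_r$ has the rows
$$\chi_y(z_U(a_i))\bigotimes_{l\in U}(a_i)_{\mathcal B_l}\in\mathbb R^{N^k},\qquad i\in T_r .$$
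Condition on $T_r$ and on all columns outside $\mathcal J$. Then $K_r$ is fixed and $A_r$ is standard Gaussian. Jensen's inequality and Lemma F.1(a) give
$$\sum_{(J_l)_{l\in U},\,j}\mathbf E^\circ Z_r^2\le2M\,\mathbf E^\circ\|K_r\|^2 .$$
The rows of $K_r$ have second moment matrix at most $C\cdot\mathrm{Id}$, and their largest squared norm has expectation $O(n^k)$. By Lemma F.3, $\mathbf E^\circ\|K_r\|^2\le C(m/R+n^k\log n)$. The average of $V$ over $(\xi,j)$ is therefore at most
$$\frac{CM(m+Rn^k\log n)}{N^k|\mathcal J|}\le m\,n^{-3\nu+o(1)} .$$
By Markov's inequality, with probability $1-o(1)$ we have $V\le mn^{-\nu}$ for all $(y,U)$ simultaneously. We claim the lemma for these pairs $(\xi,j)$.

*Step 6. Conclusion.* Let $q=8/\nu$. Lemma F.2 gives $\|Z_r\|_q\le\|W_r\|_q\le C\sqrt{m/R}$. A second application gives
$$\Big\|\sum_rZ_r\Big\|_q\le C\big(\sqrt V+R^{1/q}\sqrt{m/R}\big)\le C\sqrt m\,n^{-\nu/4}.$$
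Also $\mathbf E^\circ\psi(\hat x)\le P+m\vartheta\le2P$. By Hölder's inequality and $P\ge1/n$, the quantity (12) has absolute value at most
$$CP^{1-1/q}\sqrt m\,n^{-\nu/4}\le CP\sqrt m\,n^{-\nu/8}.$$
Together with (10), (11) and $I'<I$, this proves the lemma. ∎

**Dense signals.** We follow the proof of the van Trees inequality [8]. Fix $H>0$ and put $h=H/\sqrt m$. Let the coordinates of $v$ in $\mathcal J$ be independent with density $\varpi(t)=h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. Since $\alpha>1$, we have $\|v\|\le1/\log n$.

Fix a pair $(\xi,j)$ as in Lemma B.1 and all coordinates of $v$ except $v_j=t$. Let $\mu(t)$ and $\varsigma^2(t)$ be the mean and variance of $\hat x_j$ clipped to $[-h,h]$. Clipping does not increase the error. Apply (6) to the affine image of the clipped coordinate in $[\frac14,\frac34]$. This gives $|\mu'|\le\sqrt{mI}\,\varsigma+o(1)$. Integration by parts and Cauchy-Schwarz yield
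$$1=\int\mu'\varpi+\int(\mu-t)\varpi'\le\Big(\int\big(\varsigma^2+(\mu-t)^2\big)\varpi\Big)^{1/2}\Big(mI+\frac{\pi^2}{h^2}\Big)^{1/2}+o(1).$$
Summing over $j$, the Bayes risk is at least $(1-o(1))\,n/\big(m(I+\pi^2/H^2)\big)$. Let $H\to\infty$ and $I\downarrow I_k$.

**Sparse signals.** Fix $\delta\in(0,1)$ and put $\tau=(1-\delta)\sqrt{2\log(n/s)/(mI)}$. We show that the maximal risk is at least $(1-o(1))(1-\delta)^2s\tau^2$. We may assume that it is at most $s\tau^2$.

Let $\mathcal S$ be a uniform subset of $\mathcal J\setminus\{j\}$ of size $s-D-1$. For $t\in[0,\tau]$ set $v(t)=\tau\mathbf 1_{\mathcal S}+te_j$. Since $\alpha>\beta$, we have $\|v(t)\|\le1/\log n$, and $x(\xi,v(t))\in\mathcal K_s$. Take
$$\psi(\hat x)=\min\{1,\hat x_j^2/(\delta\tau)^2\},$$
and write $P(t)$ for its expectation at $v(t)$.

At $t=0$ the signal does not depend on $j$, so the risk bound shows that $P(0)$ has average at most $2s/(\delta^2n)$. Hence, with probability $1-o(1)$, both $P(0)\le(s/n)\log n$ and (7) hold. By (7), the function
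$$t\mapsto\sqrt{2\log\big(e/\max\{P(t),1/n\}\big)}$$
is $\sqrt{mI}$-Lipschitz. Its value at $0$ is at least $(1-o(1))\sqrt{2\log(n/s)}$. Its value at $\tau$ is therefore at least $(\delta-o(1))\sqrt{2\log(n/s)}$, and so $P(\tau)=o(1)$.

At $t=\tau$, the index $j$ is uniform among the $s-D$ entries of height $\tau$. We have just shown that $|\hat x_j|<\delta\tau$ with probability $1-o(1)$. The average risk is thus at least $(1-o(1))(s-D)(1-\delta)^2\tau^2$. Let $\delta\downarrow0$ and $I\downarrow I_k$. ∎

## C Proof of Proposition 1

After scaling, the stored sums are $O(n^k)$ integers of $O(\log n)$ bits each. This gives the claims on storage and time. Events of negligible probability may be ignored because the loss is bounded. Outside such an event, rounding changes $\eta$ by at most $1/m$, and for any given $\tilde x$ it changes $\check x$ by at most $1/m$. These errors are absorbed in the remainders below.

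Write $X\preceq t$ if $\|X\|_q\le C_qt$ for every fixed $q$.

*Step 1. The pilot.* The component of $a_i$ orthogonal to $x$ is independent of $(g_i,y_i)$. Hence $\eta=x+\tau_1Z+\mathrm{rem}$, where $Z\sim\gamma$, $\tau_1\le C/\sqrt{m_1}$ and $\|\mathrm{rem}\|\preceq m_1^{-1/2}$. Outside a negligible event, all coordinates of $\tau_1Z$ are below the threshold. Soft thresholding is 1-Lipschitz, so the angle $\theta$ between $\tilde x$ and $x$ satisfies
$$\theta\preceq\sqrt{s/m}\,\log^{3/2}n .$$
In particular, $\theta\preceq n^{-c}$ and $\mathbf E\theta^4=o(s/m)$.

*Step 2. The correction.* Condition on $\tilde x$ and write $x=\tilde x\cos\theta+u\sin\theta$ with a unit vector $u\perp\tilde x$. For a standard Gaussian $g'$ independent of $(g,Y)$,
$$z:=\langle a,\tilde x\rangle=g\cos\theta-g'\sin\theta,\qquad t:=\langle a,u\rangle=g\sin\theta+g'\cos\theta .$$
The expectation $\mathbf E[p_Y^*(z)t]$ is a trigonometric polynomial in $\theta$. At $\theta=0$ it vanishes and has derivative $\lambda(p^*)=I_k$. Likewise $\mathbf E\,p_Y^*(z)^2=I_k+O(\theta)$. So the conditional mean of $\check x$ is $\tilde x+\theta u+O(\theta^2)=x+O(\theta^2)$.

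The component of $a$ orthogonal to $\tilde x$ and $u$ is independent of $(z,t,Y)$. It follows that
$$\check x=x+\tau Z+\mathrm{rem},\qquad\tau^2=\frac{\sum_{i>m_1}p^*_{y_i}(\langle a_i,\tilde x\rangle)^2}{(m_2I_k)^2},$$
where $Z\sim\gamma$ is independent of $\tau$ and $\mathbf E\|\mathrm{rem}\|^2\le C(\mathbf E\theta^4+1/m)=o(s/m)$.

*Step 3. Thresholding.* By Lemma F.2, $m_2I_k\tau^2-1\preceq n^{-c}$. Thus $\tau\le\bar\tau$ outside a negligible event. Given such a $\tau$, thresholding $x+\tau Z$ has risk at most $n\bar\tau^2$ if $s=n$. Otherwise, by Lemma F.4, its risk is at most $s\bar\tau^2(2\log(n/s)+2)$. Both bounds equal $(1+o(1))d/(mI_k)$. The remainder contributes a lower order term by the Lipschitz property. ∎

## D Proof of Corollary 1

(a) Let $\tilde g=g+\sigma\varepsilon$, and let $D_Q=\mathbf E\operatorname{Var}(\tilde g|Y)/(1+\sigma^2)$ be the normalized distortion of $Q$. Since $\mathbf E[g|Y]=\mathbf E[\tilde g|Y]/(1+\sigma^2)$, we have $I_1=(1-D_Q)/(1+\sigma^2)$, as in [24]. The Lloyd-Max quantizer minimizes $D_Q$ by definition. For $b=1$ it has $D_Q=1-2/\pi$. For $b\ge2$ we have $b/I_1\ge2(1+\sigma^2)$.

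(b) Let $E_y$ and $V_y$ be the conditional mean and variance of $g$ given $Y=y$. The polynomials $1$ and $(g-E_y)/\sqrt{V_y}$ are conditionally orthonormal. Evaluating $\lambda$ on them gives
$$I_2=\mathbf E\big[E_Y^2+(V_Y-1)^2/V_Y\big]=\mathbf E[1/V_Y]-1 .$$
By Jensen's inequality,
$$I_2\ge\frac{I_1}{1-I_1}=\frac{1-D_Q}{\sigma^2+D_Q},$$
with equality for the sign. The right side is the known efficiency of least squares [2]. The two-bit Lloyd-Max quantizer has $D_Q<0.118$ [18]. Finally,
$$\frac{0.882}{\sigma^2+0.118}>\frac{4/\pi}{\sigma^2+1-2/\pi}\qquad\text{for }\sigma\le0.65 .$$
∎

## E Proof of Theorem 2

The upper bounds are Proposition 1. We first let $s=n$ and bound the Bayes risk $\bar{\mathcal R}$ for $x$ uniform on $\mathbb S^{n-1}$. The argument uses only $1<\kappa<k+1$ and $\alpha>2\kappa$.

*Step 1. Smoothing.* Project $\hat x$ onto the unit ball, which preserves (1). Before quantization, add noise uniform on $[-m^{-3},m^{-3}]$. This changes the law of $\omega$ by $O(m^{-2})$ in total variation, and hence the risk by $o(n/m)$.

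From now on $w_y$ refers to the smoothed model and $w_y^0$ to the original one. Then $w_y$ is Lipschitz, with $|w_y'|\le Cm^3$ and $\int|w_y'|\le C$. We may assume $\bar{\mathcal R}\le n/(mI_k)$.

*Step 2. Integration by parts on the sphere.* Fix $H>0$ and put $\epsilon=\sqrt{Hn/m}$. Let $\upsilon:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define
$$\Delta(x,\hat x)=\upsilon(\|\hat x-x\|/\epsilon)\,\big(\hat x-\langle\hat x,x\rangle x\big).$$
This is a tangent vector field in $x$, and it is $C$-Lipschitz in $\hat x$. It satisfies
$$\|\Delta\|\le\min\{\|\hat x-x\|,2\epsilon\},\qquad-\operatorname{div}_x\Delta=(n-1)\,\upsilon\,\langle\hat x,x\rangle+O(1).$$
For a function $h$ of $g=\langle a,x\rangle$ and $r=\|a\|$, let
$$\Lambda_y(h)=\frac1n\sum_i\mathbf E\big[h(g_i,\|a_i\|)\,\langle\Delta(x,\hat x(\omega^{i\to y})),a_i\rangle\big].$$
The divergence of $\Delta\prod_iw_{y_i}(\langle a_i,x\rangle)$ integrates to zero over the sphere. Combined with Markov's inequality, this gives
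$$\sum_y\Lambda_y(w_y')=-\frac1n\mathbf E\operatorname{div}_x\Delta\ge1-\frac1{HI_k}-o(1). \tag{13}$$

*Step 3. Removing the polynomial part.* Call $r$ *typical* if $|r^2/n-1|\le n^{-1/4}$. Rows with atypical norm contribute negligibly to (13). Let $a^\perp=a-gx$, and let $\pi_r(g)$ be $\|a^\perp\|^2=r^2-g^2$ times the conditional density of $g$ given $r$. Uniformly for typical $r$ and bounded $g$, we have $\pi_r(g)=(1+o(1))n\phi(g)$.

Fix $L$ so large that all thresholds lie in $(-L,L)$. For typical $r$, choose polynomials $p_{y,r}$ of degree less than $k$ such that
$$h_y(g,r)=w_y'(g)-p_{y,r}(g)w_y(g)\mathbf 1\{|g|\le L\}$$
satisfies
$$\int g^l\,h_y(g,r)\,\pi_r(g)\,dg=0,\qquad0\le l<k. \tag{14}$$
Set $h_y=0$ for atypical $r$.

The coefficients of $p_{y,r}$ converge uniformly to those of the solution $p_y^L$ of
$$\int_{-L}^Lg^lp_y^Lw_y^0\phi\,dg=\int g^l\phi\,dw_y^0,\qquad 0\le l<k.$$
In particular $|h_y|\le Cm^3$ and $\int|h_y|\,dg\le C$. As $L\to\infty$ we have $p^L\to p^*$, and so
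$$I^L:=\sum_y\int_{-L}^L(p_y^L)^2w_y^0\phi\,dg\to I_k .$$

By (5), the subtracted part contributes $n^{-1}\mathbf E\langle\Delta,\sum_iq_ia_i^\perp\rangle$ to (13). Here $q_i=p_{y_i,\|a_i\|}(g_i)$ if $|g_i|\le L$ and $\|a_i\|$ is typical, and $q_i=0$ otherwise. Given $x$, the vectors $q_ia_i^\perp$ are independent and symmetric. Cauchy-Schwarz now gives
$$1-\frac1{HI_k}\le\sqrt{\frac{m\bar{\mathcal R}I^L}n}+\sum_y\Lambda_y(h_y)+o(1). \tag{15}$$
It remains to show that $\Lambda_y(h_y)\to0$. Fix $y$ and write $h=h_y$.

*Step 4. Moving into the interior of a bin.* Choose a compact interval $J$ of positive length, $\delta>0$ and $c\in(0,1)$ such that, for large $n$, $w_y\ge c$ within distance $\delta$ of $J$. Put $\theta=\delta/\sqrt{8\log m}$.

Given $x$, draw a unit vector $x_0$ uniformly at angle $\theta$ from $x$, independently of the data. Write $x=x_0\cos\theta+u\sin\theta$. Given $x_0$, the vector $u$ is uniform on the unit sphere of $x_0^\perp$. Let $z=\langle a,x_0\rangle$ and $t=\langle a,u\rangle$, so that $g=z\cos\theta+t\sin\theta$. Let $\Pi$ be the projection onto $\{x_0,u\}^\perp$.

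Let $\pi_r(g,z)$ be $\|\Pi a\|^2$ times the conditional density of $(g,z)$ given $r$. For typical $r$, $|g|\le L$ and $z\in J$, we have $|t|\le C\sqrt{\log n}$ and
$$\pi_r(g,z)=\frac{n-2}{2\pi\sin\theta}\Big(1-\frac{z^2+t^2}{r^2}\Big)^{(n-2)/2}=(1+o(1))\frac{n\,\phi(z)\phi(t)}{\sin\theta}.$$
Define
$$F=\frac{\mathbf 1_J(z)}{|J|}\,\frac{h(g,r)\,\pi_r(g)}{\pi_r(g,z)},\qquad f_u(a)=F\,\Pi a .$$
Given $(x,a)$, the mean of $f_u(a)$ over $x_0$ is a multiple of $a^\perp$ by rotational symmetry. Its inner product with $a^\perp$ is the conditional mean of $F\|\Pi a\|^2$. By the definition of $F$, this equals $h(g,r)\|a^\perp\|^2$. So the mean is exactly $h(g,r)a^\perp$, and
$$n\Lambda_y(h)=\sum_i\mathbf E\langle\Delta(x,\hat x(\omega^{i\to y})),f_u(a_i)\rangle. \tag{16}$$

*Step 5. Two bounds for $f_u$.* Let $\mathcal Z=\{z\in J\}$ and $\gamma_{\mathcal Z}=\gamma(\cdot|\mathcal Z)$. We claim that for every $x_0$, every $a$ and every $\Xi\in L^2(\gamma_{\mathcal Z})$,
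$$\mathbf E_u\|f_u(a)\|\le C\sqrt n, \tag{17}$$
$$\mathbf E_u\Big\|\int\Xi f_u\,d\gamma_{\mathcal Z}\Big\|^2\le C\,\frac{\log^kn}{n^k}\,\|\Xi\|_2^2. \tag{18}$$

Fix $z\in J$ and a typical $r$, and regard $F$ as a function of $t$. We have $|F|\le C|h|\sin\theta/\phi(t)$. Hence $\int|F|\phi(t)\,dt\le C$, and $|F|\le n^{C_0}$ for some integer $C_0$. For fixed $a$ and random $u$, the density of $t$ is proportional to $(r^2-z^2-t^2)^{(n-4)/2}$, and it is at most $2\phi(t)$ on the support of $F$. This proves (17).

By Jensen's inequality it suffices to prove (18) conditionally on $(z,r)$. Then $a-zx_0$ is uniform on a sphere in $x_0^\perp$. Let $\varpi(t)$ be the probability density proportional to $(r^2-z^2-t^2)^{(n-2)/2}$, which is the law of $t$ weighted by $\|\Pi a\|^2$. Expand $F=\sum_lF_lG_l(t)$ in its orthonormal polynomials. The coefficients satisfy three bounds.

- $F_l=0$ for $l<k$. This is (14), since $t$ is affine in $g$ and $\varpi(t)\,dt\propto\pi_r(g,z)\,dg$.
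- $F_l^2\le C_l\log^ln$ for each fixed $l$. Indeed, the coefficients of $G_l$ converge to those of a Hermite polynomial, $|t|\le C\sqrt{\log n}$ on the support of $F$, and $\int|F|\varpi\le C$.
- $F_l^2\le n^{2C_0}$ for all $l$.

The components of $G_l(t)\Pi a$ are spherical harmonics of degree $l+1$. To see this, note that they are polynomials of degree $l+1$. If $q$ is a polynomial of degree at most $l$, then $\mathbf E[q\,\Pi a\mid t]$ is $\|\Pi a\|^2$ times a polynomial in $t$ of degree less than $l$. So they are orthogonal to $q$.

The quadratic form $\Xi\mapsto\mathbf E_u\|\int\Xi f_u\|^2$ is invariant under the orthogonal group of $x_0^\perp$. By Schur's lemma it is diagonal with respect to harmonic degree and scalar within each degree. Its trace in degree $l+1$ is $F_l^2\,\mathbf E\|\Pi a\|^2\le2nF_l^2$. Its norm is therefore at most
$$2n\max_{l\ge k}F_l^2/N_{l+1},$$
where $N_l$ is the dimension of the space of harmonics of degree $l$. The sequence $N_l$ is nondecreasing, and $N_l\ge\binom{n-1}l$. Using the second bound on $F_l$ for $l<k+2C_0$ and the third otherwise proves (18).

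*Step 6. Passing to the message.* Given $(x_0,u)$, apply Lemma A.1 to (16) with the set $\mathcal Z$. We have
$$\vartheta\le\gamma\{|\langle a,x-x_0\rangle|>\delta\}\le2m^{-4},$$
and $\int\|f_u\|\,d\gamma\le C\sqrt n$ by (17) and rotational symmetry. Put $S=S_T(\omega_T)$ and $\Delta'=\Delta(x,G_T(S,\omega_{T^c}))$. By the lemma and (1),
$$c\,n\,\Lambda_y(h)=\mathbf E^\circ\Big\langle\Delta',\sum_{i\in T}f_u(a_i)\Big\rangle+o(1).$$

For $i\in T$, let $\rho_i$ be the density of $a_i$ given $(x_0,T,S)$ with respect to $\gamma_{\mathcal Z}$. By Lemma A.1, further conditioning on $(u,\omega_{T^c})$ does not change this density. Moreover, $u$ is independent of $(T,S)$ given $x_0$. Since $\int f_u\,d\gamma_{\mathcal Z}=0$ by symmetry, the last expectation has absolute value at most
$$2\epsilon\;\mathbf E^\circ\Big\|\int f_u\sum_{i\in T}(\rho_i-1)\,d\gamma_{\mathcal Z}\Big\|.$$

Decompose $\rho_i-1=\rho_i^-+\rho_i^+$ as in Lemma F.1(b). That lemma and Cauchy-Schwarz give
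$$\mathbf E^\circ\Big\|\sum_i\rho_i^-\Big\|_2^2\le3mM,\qquad\mathbf E^\circ\Big\|\sum_i\rho_i^+\Big\|_1\le3M.$$
Apply (18) to the first part and (17) to the second. We obtain
$$|\Lambda_y(h)|\le C\sqrt{\frac{M\log^kn}{n^{k+1}}}+C\frac M{\sqrt m}+o(1)\to0 .$$
Letting $H,L\to\infty$ in (15) gives $\bar{\mathcal R}\ge(1-o(1))\,n/(mI_k)$.

*Sparse signals.* Restrict $x$ to the first $s$ coordinates and condition on the other columns of $A$. The first $s$ coordinates of $\hat x$ then form an estimator of storage at most $M$ in dimension $s$. The Bayes bound just proved applies with exponents $\alpha/\beta$ and $\kappa/\beta$. It gives risk at least $(1-o(1))\,s/(mI_{\lfloor\kappa/\beta\rfloor})$. ∎

## F Auxiliary results

The first lemma collects two standard entropy bounds; compare [1].

**Lemma F.1.** *Let $S$ take at most $2^M$ values.*

*(a) If $Z$ is a standard Gaussian vector, then $\mathbf E\|\mathbf E[Z|S]\|^2\le2M$.*

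*(b) Let $a_1,\dots,a_t$ be i.i.d. with law $\mu$, and let $\rho_i$ be the $\mu$-density of $a_i$ given $S$. Put $\rho_i^-=(\rho_i-1)\mathbf 1\{\rho_i\le2\}$ and $\rho_i^+=(\rho_i-1)\mathbf 1\{\rho_i>2\}$. Then*
$$\sum_i\mathbf E\big[\|\rho_i^-\|_{L^2(\mu)}^2+\|\rho_i^+\|_{L^1(\mu)}\big]\le3M .$$

*Proof.* (a) For an event $\mathcal E$ with $v=\mathbf E[Z|\mathcal E]$, Jensen's inequality gives
$$e^{\|v\|^2}\le\mathbf E[e^{\langle v,Z\rangle}|\mathcal E]\le e^{\|v\|^2/2}/\mathbf P(\mathcal E).$$
Thus $\|v\|^2\le2\log(1/\mathbf P(\mathcal E))$. Averaging over the values of $S$ gives twice its entropy, which is at most $2M$.

(b) By independence, the mutual informations between $a_i$ and $S$ sum to at most the entropy of $S$. The $i$-th of them equals $\mathbf E\int(\rho_i\log\rho_i-\rho_i+1)\,d\mu$. The integrand is at least $\frac13\min\{(\rho_i-1)^2,|\rho_i-1|\}$. ∎

**Lemma F.2** (Rosenthal [22]). *For independent centered $X_i$ and $q\ge2$,*
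$$\Big\|\sum_iX_i\Big\|_q\le C_q\Big[\Big(\sum_i\mathbf EX_i^2\Big)^{1/2}+\Big(\sum_i\mathbf E|X_i|^q\Big)^{1/q}\Big].$$

**Lemma F.3** (Tropp [26]). *For independent positive semidefinite $p\times p$ random matrices $X_i$,*
$$\mathbf E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbf EX_i\Big\|+C\log(2p)\,\mathbf E\max_i\|X_i\| .$$

**Lemma F.4** ([14, Chapter 8]). *For $Z\sim N(0,1)$ and $t\ge0$, the risk $\mathbf E(\mathrm{soft}_t(\mu+Z)-\mu)^2$ is at most $1+t^2$ for all $\mu$, and at most $e^{-t^2/2}$ for $\mu=0$.*

## References

[1] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21, 2020.

[2] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[3] J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

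[4] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[5] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[6] G. Dexter, P. Drineas, R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[8] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* 1, 1995.

[9] R. Gribonval, A. Chatalic, N. Keriven, V. Schellekens, L. Jacques, P. Schniter. Sketching datasets for large-scale learning. arXiv:2008.01839.

[10] Y. Guo, S. Ghosh, H. Weng, A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

[11] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.

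[12] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NIPS*, 2017.

[13] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory* 59, 2013.

[14] I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Monograph draft, 2019.

[15] J. Laska, R. Baraniuk. Regime change: bit-depth versus measurement-rate in compressive sensing. *IEEE Trans. Signal Process.* 60, 2012.

[16] Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. arXiv:2211.07132.

[17] N. Matsumoto, A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

[18] J. Max. Quantizing for minimum distortion. *IRE Trans. Inform. Theory* 6, 1960.

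[19] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[20] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[21] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59, 2013.

[22] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.

[23] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[24] M. Slawski, P. Li. Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements. arXiv:1607.02649.

[25] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

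[26] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016.
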